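# On Alternation, Littlestone Dimension and k-fold Union of Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Littlestone dimension of a family of Boolean functions is the number of mistakes that an optimal online learner makes on it in the worst case. It is at least the VC-dimension, and often much larger. We show that for monotone functions on $n$ variables the two are equal: the optimal mistake bound is exactly $\binom{n}{\lfloor n/2\rfloor}$, for every $n$. Our main result extends this equality to functions of alternation at most $k$. For large $n$ and all $k\le\sqrt n/\log n$, their Littlestone dimension is exactly one more than the sum of the $k$ largest binomial coefficients. The proof finds an unrealizable branch in any deeper mistake tree, using the local lemma and graph containers. As an application, we compute the Littlestone dimension of the $k$-fold union of functions of alternation at most 2.

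## 1 Introduction

In online learning, an adversary presents points one at a time, and the learner predicts the label of each point before seeing it. The labels agree with some function in a known family $\mathcal F$. Littlestone [14] showed that the best mistake bound of a deterministic learner is a combinatorial parameter of $\mathcal F$.

A *mistake tree* is a complete binary decision tree whose internal nodes query points. A function *realizes* a branch if it agrees with all the answers on that branch. The *Littlestone dimension* $\mathsf{Ldim}(\mathcal F)$ is the largest depth of a mistake tree in which every branch is realized by a member of $\mathcal F$. With logarithms to base 2,
$$\mathsf{VC}(\mathcal F)\le \mathsf{Ldim}(\mathcal F)\le\log|\mathcal F|.$$

Exact values are known for few families. Daga and Ramu [6] recently obtained them for labellings of an $m$-point chain with at most $k$ switches, for even $k$. There the VC-dimension is at most $k+1$, while the Littlestone dimension grows with $\log m$, because the adversary can run binary searches.

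The cube $\{0,1\}^n$ contains many long chains, so one might expect a similar gap for the family $\mathcal M$ of monotone functions. Its VC-dimension is $\binom{n}{\lfloor n/2\rfloor}$ [15]. By Korshunov's asymptotics for the Dedekind numbers [12], $\log|\mathcal M|$ exceeds this by $\Theta(2^{n/2}/\sqrt n)$. These are the best earlier bounds on $\mathsf{Ldim}(\mathcal M)$ that we know of. Thus even an exact count of the family leaves an exponentially large gap.

The *alternation* $\mathsf{alt}(f)$ is the largest number of times that $f$ changes value along a chain. Let $\mathcal F_k=\{f:\mathsf{alt}(f)\le k\}$, and let
$$\mathcal M_k=\{h \bmod 2 \;:\; h:\{0,1\}^n\to\{0,\dots,k\}\text{ is monotone}\}.$$
Then $\mathcal M_1=\mathcal M$, and $\mathcal F_k$ consists of the members of $\mathcal M_k$ and their negations [2]. (Given $f$, let $h(x)$ be the largest number of changes on a chain from $0^n$ to $x$.)

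Roy and Sarma [17] proved that $\mathsf{VC}(\mathcal F_k)=\Theta\big(k\binom n{\lfloor n/2\rfloor}\big)$ for $k\le\sqrt n$. Their upper bound counts the family, so it also determines $\mathsf{Ldim}(\mathcal F_k)$ up to a constant factor. Bshouty [5] studied these functions with membership and equivalence queries, with bounds in terms of representation size. We ask whether an adaptive adversary can force even one mistake more than the VC-dimension.

**Our Results:** Let $\Sigma(n,k)$ be the sum of the $k$ largest of the coefficients $\binom ni$.

- **Monotone functions:** For every $n$, $\mathsf{Ldim}(\mathcal M)=\binom n{\lfloor n/2\rfloor}$. More generally, on any convex subset of the cube the Littlestone dimension equals the width (Theorem 1).
- **Functions with alternation $k$:** For large $n$ and $1\le k\le\sqrt n/\log n$, we have $\mathsf{Ldim}(\mathcal M_k)=\Sigma(n,k)$ and $\mathsf{Ldim}(\mathcal F_k)=\Sigma(n,k)+1$. Each equals the corresponding VC-dimension (Theorem 2).
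- **Application to $k$-fold union:** For large $n$ and $2k\le\sqrt n/\log n$, the $k$-fold union of $\mathcal F_2$ has Littlestone dimension $\Sigma(n,2k)+1$, also when the unions must be disjoint (Theorem 3).

We do not know whether Theorem 2 holds for small $n$ or for larger $k$.

## 2 Littlestone dimension of monotone functions

We begin with monotone functions, where a short argument works for every $n$. We identify points with subsets of $[n]$ and write $L_i$ for the layer of sets of size $i$. A set $Q$ of points is *convex* if $x\preceq y\preceq z$ and $x,z\in Q$ imply $y\in Q$. Its *width* $w(Q)$ is the size of its largest antichain. Put ${\uparrow}x=\{y:y\succeq x\}$ and ${\downarrow}x=\{y:y\preceq x\}$.

**Lemma 1 (Duffus, Howard and Leader [7, Theorem 10]).** *Every convex $Q\subseteq\{0,1\}^n$ can be partitioned into $w(Q)$ chains, each occupying consecutive layers.*

The next lemma says that no point lies strictly between two largest antichains. The degree count that ends its proof also ends the proof of Lemma 1 in [7]; see also Lehman and Ron [13].

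**Lemma 2.** *If $Q$ is convex and $x\in Q$, then $w(Q\setminus{\uparrow}x)<w(Q)$ or $w(Q\setminus{\downarrow}x)<w(Q)$.*

*Proof.* Suppose that $A\subseteq Q\setminus{\uparrow}x$ and $B\subseteq Q\setminus{\downarrow}x$ are antichains of size $w(Q)$. Each chain $C$ from Lemma 1 contains exactly one $a_C\in A$ and one $b_C\in B$. Let $i=|x|$, and call $C$ *crossing* if $|a_C|<i<|b_C|$. The chain through $x$ is crossing. Let $Y^-,Y,Y^+$ be the points of the crossing chains in layers $i-1,i,i+1$.

We claim that $u\prec y\prec v$ with $u\in Y^-$ and $v\in Y^+$ implies $y\in Y$. By convexity, $y$ lies on some chain $C$. Since $y$ is strictly above a member of the antichain $A$, we cannot have $y\preceq a_C$. Hence $a_C\prec y$. Likewise $y\prec b_C$, so $C$ is crossing.

Now let $u\prec y\prec v$ be the three points of one crossing chain. Each neighbour $y\cup\{j\}\in Y^+$ of $y$ gives a neighbour $u\cup\{j\}\ne y$ of $u$, which lies in $Y$ by the claim. So $u$ has more neighbours in $Y$ than $y$ has in $Y^+$. Summing over the crossing chains, there are more edges between $Y^-$ and $Y$ than between $Y$ and $Y^+$. The same argument upside down gives the opposite strict inequality, a contradiction. ∎

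**Theorem 1.** *For every convex $Q\subseteq\{0,1\}^n$, the monotone functions on $Q$ have Littlestone dimension $w(Q)$. In particular, $\mathsf{Ldim}(\mathcal M)=\binom n{\lfloor n/2\rfloor}$.*

*Proof.* **Lower Bound:** Every antichain is shattered.

**Upper Bound:** The learner maintains the set $Q'\subseteq Q$ of points whose labels are not yet implied by monotonicity. It never errs outside $Q'$. Label 1 at $x\in Q'$ removes ${\uparrow}x$ from $Q'$, and label 0 removes ${\downarrow}x$, so $Q'$ stays convex. By Lemma 2, one of the two labels reduces $w(Q')$, and the learner predicts the other. Each mistake therefore reduces $w(Q')$. Sperner's theorem gives the last statement. ∎

This learner takes time polynomial in $n$ and $|Q|$, since width can be computed by bipartite matching.

## 3 Littlestone dimension in terms of alt(f)

For larger $k$ a label reveals only the parity of $h(x)$, and a convex set no longer describes what the learner knows. We use a different method.

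**Theorem 2.** *There is an $n_0$ such that for all $n\ge n_0$ and $1\le k\le\sqrt n/\log n$,*
$$\mathsf{Ldim}(\mathcal M_k)=\mathsf{VC}(\mathcal M_k)=\Sigma(n,k),\qquad \mathsf{Ldim}(\mathcal F_k)=\mathsf{VC}(\mathcal F_k)=\Sigma(n,k)+1.$$

We describe a function by its defects from the functions that vary only on the $k$ middle layers. We then follow a random branch of a mistake tree. Large clusters of defects are excluded by a union bound. Small clusters are far too numerous for this. For them, we condition the answers to be locally balanced, so that each small cluster keeps many middle points off the branch.

Throughout, $n$ is large, and all estimates are uniform in $k$. Put
$$d=\Sigma(n,k),\qquad \eta=n^{-2},\qquad \lambda=(1+\eta)^3/2,\qquad K=\lfloor\sqrt n\rfloor .$$
Let $W_p$ be the band $L_p\cup\dots\cup L_{p+k-1}$. Call $p$ *central* if $|W_p|=d$, that is, if $2p+k\in\{n,n+1,n+2\}$. There is one central value if $n+k$ is odd, and there are two otherwise.

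**Defects and clusters:** Give $P=\{0,1\}^n\times\{0,\dots,k-1\}$ the product order. A monotone $h$ corresponds to the up-set $H=\{(x,j):j\ge k-h(x)\}$, and $h(x)$ is the number of $j$ with $(x,j)\in H$. The rank
$$P_p=\{(x,j):|x|+j=p+k-1\}$$
projects bijectively onto $W_p$. We write $P_{>p}$ for the union of the higher ranks, and use $P_{\ge p}$ and $P_{<p}$ similarly.

We view $P$ as a graph through its covering relations. An edge is *horizontal* if it changes $x$ and *vertical* if it changes $j$. This graph is a subgraph of a hypercube, so by the edge-isoperimetric inequality [3],
$$\text{any $s$ vertices span at most $s\log s$ edges.}\tag{1}$$

Let $2p+k\ge n$. For $A\subseteq P_{p+1}$, let $N(A)$ be its neighbourhood in $P_p$, and let $[A]=\{u\in P_{p+1}:N(u)\subseteq N(A)\}$. Every vertex of $P_{p+1}$ has at least $n/3$ horizontal neighbours in $P_p$. It follows that
$$|N(A)|\le n^3\quad\Longrightarrow\quad |A|\le|N(A)|/2,\tag{2}$$
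since otherwise $N(A)$ together with $\lceil|N(A)|/2\rceil$ vertices of $A$ would violate (1).

For a nonempty down-set $\gamma$ of $P_{>p}$, its *base* is $A=\gamma\cap P_{p+1}$. We put $N(\gamma)=N(A)$ and $g(\gamma)=|N(\gamma)|$, and call $\gamma$ an *upper cluster at $p$* if $\gamma\cup N(\gamma)$ is connected. A cluster is *large* if $g(\gamma)>n^3$, and *small* otherwise. A set $A\subseteq P_{p+1}$, or a cluster with base $A$, is *admissible* if $2p+k>n$ or $|[A]|\le d/2$.

The map $(x,j)\mapsto([n]\setminus x,\,k-1-j)$ reverses the order and permutes the central ranks. *Lower clusters* at a central $p$, and all the associated terms, are defined through this map.

The *defects* of an up-set $H$ at $p$ are the elements of $P_{>p}\setminus H$ and of $P_{<p}\cap H$.

**Lemma 3.** *For every up-set $H$ there is a central $p$ at which the defects split into admissible clusters with pairwise disjoint sets $N(\gamma)$. We have $N(\gamma)\cap H=\emptyset$ for the upper clusters and $N(\gamma)\subseteq H$ for the lower ones.*

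*Proof.* For any central $p$, the set $P_{>p}\setminus H$ is a down-set of $P_{>p}$, and its neighbours in $P_p$ lie outside $H$. Adding these neighbours and taking connected components gives the upper clusters. Lower clusters arise dually. Only admissibility remains, and it is automatic if $n+k$ is odd.

Otherwise the central values are $q$ and $q+1$, where $2q+k=n$. Only upper clusters at $q$ and lower clusters at $q+1$ can be inadmissible. Their bases lie in $A=P_{q+1}\setminus H$ and $A'=P_q\cap H$ respectively. Define $[A']$ dually, using neighbours in $P_{q+1}$.

If $u\in[A]$ were adjacent to a vertex of $[A']$, then $u$ would have a neighbour in $A'\subseteq H$. This is impossible, since $N(u)\subseteq N(A)$ and $N(A)$ misses $H$. So $N([A])$ and $[A']$ are disjoint subsets of $P_q$. Also $|N([A])|\ge|[A]|$, by Lemma 7 in Appendix A.1. Hence one of $[A]$, $[A']$ has size at most $d/2$, and we choose $p$ accordingly. ∎

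The following estimate is proved in the appendix.

**Lemma 4.** *For central $p$, the sum of $\lambda^{g(\gamma)}$ over all large admissible clusters at $p$ is $o(1)$.*

**Balanced labellings:** A *star* is the set of all upper neighbours, or of all lower neighbours, of a point of the cube. We consider only stars contained in a central band. Each lies in one layer and has at least $n/3$ points. A labelling $c:\{0,1\}^n\to\{0,1\}$ *balances* a star if both labels occur at least $n/10$ times on it.

Let $\mu$ be the uniform distribution on labellings that balance every star. For a set $Z$ of points, let $\mu_Z$ be uniform on the labellings that balance every star disjoint from $Z$. Under both distributions, distinct layers are independent and each single label is unbiased. Under $\mu_Z$, the labels on $Z$ are uniform and independent of the rest. The next comparison uses the local lemma in the manner of [10].

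**Lemma 5.** *The distribution $\mu$ exists, and $\mu(E)\le(1+\eta)^{|Z|}\mu_Z(E)$ for every event $E$. In particular, prescribed labels on $s$ points have $\mu$-probability at most $((1+\eta)/2)^s$.*

*Proof.* By Hoeffding's inequality, a uniform labelling fails to balance a given star with probability at most $e^{-n/40}$. A point lies in at most $n$ stars, so a star meets at most $n^2$ others. Since $e^{-n/40}\le n^{-4}(1-n^{-4})^{n^2}$, the local lemma applies [1, Lemma 5.1.1 and its proof]. It shows that a star is unbalanced with probability at most $n^{-4}$, even conditioned on any set of other stars being balanced.

Hence, given that the stars disjoint from $Z$ are balanced, all stars are balanced with probability at least $(1-n^{-4})^{n|Z|}\ge(1+\eta)^{-|Z|}$. This gives the comparison. For the last statement, let $Z$ consist of the $s$ points. ∎

**Lemma 6.** *Let $f=h+\sigma \bmod 2$ with $\sigma\in\{0,1\}$, and let $\gamma$ be a small cluster of the corresponding up-set $H$ at a central $p$. If $c$ balances every star, then $f$ and $c$ differ on at least $K|\gamma|$ points of the projection of $N(\gamma)$.*

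*Proof.* By symmetry, let $\gamma$ be an upper cluster, with base $A$. By (2), $|A|\le n^3$, and each further rank of $\gamma$ has at most half the size of the one below it. So $|\gamma|\le2|A|$.

Let $R$ be the set of $(z,j)\in N(A)$ with $c(z)\not\equiv k-1-j+\sigma \pmod 2$. The horizontal lower neighbours of a vertex of $A$ share one value of $j$ and project to a star. So at least $n/10$ of them lie in $R$. By (1),
$$n|A|/10\le(|A|+|R|)\log(2n^3),$$
and therefore $|R|\ge3K|A|$.

Discard the at most $|A|$ vertices of $R$ that have a vertical neighbour in $A$. Each remaining $(z,j)$ is outside $H$, while $(z,j+1)$ is in $H$ if it exists. Thus $h(z)=k-1-j$, and $f(z)\ne c(z)$. At least $2K|A|\ge K|\gamma|$ vertices remain. ∎

*Proof of Theorem 2.* **Lower Bound:** Take a central $p$. Put $h=0$ below $W_p$ and $h=k$ above it. On $L_{p+i}$, for $0\le i<k$, choose each $h(x)\in\{i,i+1\}$ freely. Every such $h$ is monotone, so $\mathcal M_k$ shatters $W_p$ using functions that vanish at $0^n$. Adding their negations, $\mathcal F_k$ shatters $W_p\cup\{0^n\}$.

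**Upper Bound:** Let $\delta=1$ for $\mathcal M_k$ and $\delta=2$ for $\mathcal F_k$. Suppose that the family realizes every branch of a mistake tree of depth $d+\delta$. Then no branch queries a point twice. Draw $c\sim\mu$ and follow the branch whose answers are given by $c$. We show that with positive probability this branch is not realized.

Write each member of the family as $f=h+\sigma\bmod 2$, with $\sigma=0$ in the case of $\mathcal M_k$. Choose $p$ for it by Lemma 3.

**Case 1: functions without defects.** For a point $x$ outside some central band, put $\tau(x)=0$ if $x$ is below that band and $\tau(x)=k\bmod 2$ if it is above. This does not depend on the choice of band. A function without defects satisfies $f\oplus\tau=\sigma$ everywhere outside $W_p$.

For each central $p$, the branch has at least $\delta$ points outside $W_p$. Call the first $\delta$ of them *special* for $p$. There are at most four special points in all. We prescribe $c\oplus\tau$ at each as it is reached:

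- If it is the second special point for some $p$, prescribe the opposite of the value at the first special point for $p$.
- Otherwise, prescribe 1.

These rules do not conflict. If a point is second for both bands, then neither first point was a second point, so both were prescribed 1. If all prescriptions are met, no function without defects realizes the branch.

A special point lies in a layer wholly outside its band, so at most one point of that layer was queried before it. Layers are independent and single labels are unbiased. By Lemma 5 with $s=2$, each label at the special point therefore has probability at most $(1+\eta)^2/2\le2/3$ given the earlier answers. So all prescriptions are met with probability at least $3^{-4}$.

**Case 2: functions with defects.** Suppose that such an $f$ realizes the branch. Let $\Gamma$ be its set of large clusters, and let $r$ be the total size of its small clusters. Then $(\Gamma,r)\ne(\emptyset,0)$. Let $Z\subseteq W_p$ be the projection of $\bigcup_{\gamma\in\Gamma}N(\gamma)$, and put $g=|Z|=\sum_{\gamma\in\Gamma}g(\gamma)$. Call the $d-g$ points of $W_p\setminus Z$ *free*, and all other points of the cube *fixed*.

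Form a set $H_\Gamma$ from $P_{>p}$ by removing the upper clusters in $\Gamma$ and adding $\gamma\cup N(\gamma)$ for each lower cluster $\gamma\in\Gamma$. Put
$$\varphi(x)=\sigma+|\{j:(x,j)\in H_\Gamma\}| \bmod 2 .$$
This function depends only on $(p,\sigma,\Gamma)$. Over fixed points, $H$ and $H_\Gamma$ differ only at elements of small clusters. So $f$ and $\varphi$ differ on at most $r$ fixed points.

By Lemma 6 and the disjointness in Lemma 3, $f$ and $c$ differ on at least $Kr$ free points. None of these is on the branch. The branch thus has at most $d-g-Kr$ free points, and the following event occurs.

> $E(p,\sigma,\Gamma,r)$: the branch has at least $s=g+Kr$ fixed points, and $c$ differs from $\varphi$ on at most $r$ of the first $s$.

We bound its probability by the volume argument for searching with lies [16]. Work under $\mu_Z$ and condition on the free labels. The fixed labels are independent of the free ones. They are uniform on $Z$, and independently distributed as under $\mu$ outside $W_p$. So prescribed labels on $s$ fixed points have probability at most $((1+\eta)/2)^s$.

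Given the free labels, the pattern of agreements with $\varphi$ at the first $s$ fixed points determines those points and their labels, by following the tree. The number of allowed patterns is $\sum_{i\le r}\binom si\le\eta^{-r}(1+\eta)^s$. By Lemma 5,
$$\mu\big(E(p,\sigma,\Gamma,r)\big)\le(1+\eta)^g\,\eta^{-r}\left(\frac{(1+\eta)^2}2\right)^{g+Kr}\le\lambda^g\,(n^2\lambda^K)^r .$$

There are at most four pairs $(p,\sigma)$. For each, the sum over $(\Gamma,r)\ne(\emptyset,0)$ is at most
$$\frac{\exp\big(\sum_\gamma\lambda^{g(\gamma)}\big)}{1-n^2\lambda^K}-1,$$
where $\gamma$ runs over the large admissible clusters at $p$. This is $o(1)$ by Lemma 4.

Combining the two cases, the branch is unrealized with probability at least $3^{-4}-o(1)>0$. This contradiction gives $\mathsf{Ldim}\le d+\delta-1$. ∎

## 4 Application to Littlestone dimension of k-fold Union

For any family $\mathcal F$, the $k$-fold union has Littlestone dimension $O(k\log k\cdot\mathsf{Ldim}(\mathcal F))$ when $k\ge2$ [9]. For the family studied in [17] we obtain the exact value. Let $\mathcal F^{k\cup}=\{f_1\vee\dots\vee f_k:f_i\in\mathcal F_2\}$.

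**Theorem 3.** *For $n\ge n_0$ and $2\le2k\le\sqrt n/\log n$,*
$$\mathsf{Ldim}(\mathcal F^{k\cup})=\Sigma(n,2k)+1=\big(1-O(k^2/n)\big)\,k\cdot\mathsf{Ldim}(\mathcal F_2).$$
*The same holds if only disjoint unions are allowed.*

*Proof.* Both families equal $\mathcal F_{2k}$, as observed in [17, Lemma 5]. We recall why. Along a chain, a union changes value only where one of its terms does, so $\mathcal F^{k\cup}\subseteq\mathcal F_{2k}$.

Conversely, let $h$ be monotone with values in $\{0,\dots,2k\}$. The set where $h$ is odd is the disjoint union of its $k$ odd level sets. The set where $h$ is even is the disjoint union of $h^{-1}(\{0,2k\})$ and the $k-1$ other even level sets. Each piece has alternation at most 2.

Now apply Theorem 2. The $2k$ largest binomial coefficients agree up to a factor $1+O(k^2/n)$, which gives the second equality. ∎

## A Appendix

We prove Lemma 4 by adapting Sapozhenko's container method [18], as presented in [8], to a graph with edge weights. Summing over clusters one rank at a time follows work on Dedekind's problem [19, 11].

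In A.1 and A.2, fix $p$ with $2p+k\ge n$, and work in the bipartite graph between $X=P_{p+1}$ and $Y=P_p$. Its degrees are at most $n+1$, and each vertex has at most one vertical edge. Two vertices of $X$ have at most one common neighbour. For $A\subseteq X$, put $g(A)=|N(A)|$ and $t(A)=|N(A)|-|[A]|$. Write $b_i=\binom ni$, and call $|x|$ the *layer* of $(x,j)$.

### A.1 Weights and expansion

**Lemma 7.** *There are nonnegative edge weights $\omega$ with total exactly 1 at each vertex of $X$ and at most 1 at each vertex of $Y$. Horizontal edges have weight between $1/(2n)$ and $3/n$, and vertical edges have weight $O(1/\log^2n)$. In particular, $|N(A)|\ge|A|$ for all $A\subseteq X$.*

*Proof.* If $p\ge n/2$, a vertex of $X$ in layer $i$ puts weight $1/i$ on each horizontal edge, and vertical edges get weight 0. A vertex of $Y$ in layer $i$ receives $(n-i)/(i+1)\le1-1/(n+1)$.

If $p<n/2$, let $b=b_{p+k}$. For $p\le i\le p+k$ we have $b\le b_i\le(1+O(k^2/n))\,b$, and $k^2/n\le1/\log^2n$. A vertex of $X$ in layer $i$ puts weight $b/(ib_i)$ on each horizontal edge and $1-b/b_i$ on its vertical edge. The latter is 0 in layer $p+k$, which has no vertical edges. A vertex of $Y$ in layer $i$ receives $b/b_i$ horizontally. Its total is therefore 1 if $i>p$, and $b/b_p$ if $i=p$. ∎

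Write $\omega(U,V)$ for the total weight between $U$ and $V$. If $A=[A]$ and $G=N(A)$, then
$$t(A)=\sum_{y\in G}\big(1-\omega(A,y)\big)\ge\omega(X\setminus A,\,G).\tag{3}$$

**Lemma 8.** *If $A$ is nonempty and admissible, then $t(A)\ge g(A)/n^{3/2}$ and $t(A)\ge n/6$.*

*Proof.* We may assume $A=[A]$. Put $G=N(A)$, $g=g(A)$ and $t=t(A)$. If $p\ge n/2$, then (3) gives $t\ge g/(n+1)$.

Let $p<n/2$, and again put $b=b_{p+k}$. Let $\alpha_i$ and $\beta_i$ be the densities of $A$ and $G$ in layer $i$. Then
$$t=b\sum_{i=p+1}^{p+k}(\beta_{i-1}-\alpha_i)+\sum_{i=p+1}^{p+k-1}(b_i-b)(\beta_i-\alpha_i)+(b_p-b)\beta_p .$$
All terms are nonnegative: counting horizontal edges gives $\beta_{i-1}\ge\alpha_i$, and vertical edges give $\beta_i\ge\alpha_i$. Whenever $b_i>b$ we have $b_i-b\ge b/n$, and this is the case for $p<i<p+k$. So any two of the densities differ by at most $nt/b$.

We claim that one density is at most $4nt/b$. If $2p+k>n$, then $b_p>b$, and so $\beta_p\le nt/b$.

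If $2p+k=n$, admissibility gives an $i$ with $\alpha_i\le1/2$. The Johnson graph on $L_i$ has Laplacian spectral gap $n$ [4]. So at least $n\alpha_ib_i/2$ pairs $u\in A$, $u'\in X\setminus A$ in layer $i$ have a common lower neighbour $y$. Each pair gives a horizontal edge $u'y$ from $X\setminus A$ to $G$, and each edge arises at most $n$ times. By (3), $t\ge\alpha_ib/(4n)$, which proves the claim.

Thus all densities are at most $5nt/b$. As $b_i\le2b$, we get $g\le10knt\le n^{3/2}t$.

For the second bound, $g>n^3$ gives $t\ge n^{3/2}$. If $g\le n^3$, then (2) gives $t\ge g/2\ge n/6$. ∎

### A.2 Containers

**Lemma 9.** *Fix $v\in Y$ and integers $g,t$. Consider the nonempty admissible $A\subseteq X$ with $A\cup N(A)$ connected, $v\in N(A)$, $g(A)=g$ and $t(A)=t$. There is a family $\mathcal S$ of subsets of $X$, each of size at most $g$, such that every such $A$ lies in a member of $\mathcal S$, and*
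$$\sum_{S\in\mathcal S}2^{|S|}\le2^{\,g-t/\log^2n}.$$

*Proof.* Replacing $A$ by $[A]$ preserves the hypotheses, so assume $A=[A]$. Put $G=N(A)$. By Lemma 8, $g\le n^{3/2}t$ and $t\ge n/6$. We construct $F\subseteq G$ and $S\supseteq A$ from a short list of recorded vertices.

*Step 1.* Call $y\in G$ *heavy* if $\omega(A,y)\ge1/2$. By (3), at most $2t$ vertices of $G$ are not heavy. A heavy $y$ has at least $n/7$ neighbours in $A$, and no two of these share another neighbour. So $|N(N(y)\cap A)|\ge n^2/25$.

Choose $T\subseteq G$ by including each vertex independently with probability $n^{-7/4}$. Let $T'=N(T)\setminus A$, and let $T''$ be the set of heavy vertices outside $N(N(T)\cap A)$. By (3), at most $2nt+g$ edges join $X\setminus A$ to $G$. Hence
$$\mathbb E\big(|T|+|T'|+|T''|\big)\le n^{-7/4}(2nt+2g)+g\,e^{-n^{1/4}/25}\le4tn^{-1/4}.$$
Record sets $T,T',T''$ meeting this bound, and put $F=N(N(T)\setminus T')\cup T''$. Then $F\subseteq G$ and $|G\setminus F|\le2t$.

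*Step 2.* While some $u\in A$ has at least $\sqrt n$ neighbours outside $F$, record $u$ and add $N(u)$ to $F$. This happens at most $2t/\sqrt n$ times. Then let $S\supseteq A$ be the set of vertices of $X$ with fewer than $\sqrt n$ neighbours outside $F$.

By Lemma 7, there is an $\varepsilon=O(1/\log^2n)$ such that fewer than $\sqrt n$ edges at one vertex have total weight at most $\varepsilon$. Each vertex of $S\setminus A$ thus sends weight at least $1/2$ into $G$. By (3), $|S\setminus A|\le2t$.

*Step 3.* While some $y\in Y\setminus G$ has at least $\sqrt n$ neighbours in $S$, record $y$ and delete its neighbours from $S$. No vertex of $A$ is deleted, so this happens at most $2t/\sqrt n$ times. Then add to $F$ every vertex with at least $\sqrt n$ neighbours in $S$. All of these lie in $G$. Now
$$|S|=\omega(S,F)+\omega(S\setminus A,\,Y\setminus F)+\omega(A,\,G\setminus F)\le|F|+4\varepsilon t.\tag{4}$$

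*Counting the pairs.* The five recorded sets determine $(F,S)$, and they have at most $5tn^{-1/4}$ vertices in all. Every recorded vertex is within distance 3 of $A$. After Step 2 every vertex of $A$ has a neighbour in $F$, so every vertex of $A\cup G$ is within distance 4 of a recorded vertex. Since $A\cup G$ is connected, the recorded vertices together with $v$ form a connected set in the ninth power of the graph.

In a graph of maximum degree $\Delta$, at most $(e\Delta)^s$ connected sets of size $s$ contain a given vertex (see [8]). Here $\Delta\le n^{10}$, and each vertex has at most $2^5$ choices of the recorded sets it belongs to. So there are $2^{O(tn^{-1/4}\log n)}$ possible pairs $(F,S)$.

*Choosing the containers.* Let $\theta=(\log n)^{-3/2}$, so that $\varepsilon=o(\theta)$. If $|S|\le g-\theta t$, put $S$ in $\mathcal S$.

Otherwise (4) gives $|G\setminus F|\le2\theta t$. The set $G\setminus F$ lies in $N(S)$, which has at most $(n+1)(g+t)\le n^3t$ vertices. So for this pair there are $2^{O(\theta t\log n)}=2^{o(t)}$ possibilities for $G$. Each determines the set $A=[A]$, of size $g-t$, and we put all these sets in $\mathcal S$. Altogether,
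$$\sum_{S\in\mathcal S}2^{|S|}\le2^{O(tn^{-1/4}\log n)}\big(2^{g-\theta t}+2^{g-t+o(t)}\big)\le2^{\,g-t/\log^2n}.\qquad∎$$

### A.3 Proof of Lemma 4

For an upper cluster $\gamma$ with base $A$, put $t(\gamma)=t(A)$. We first check that $A\cup N(A)$ is connected. Join two of its vertices by a walk in $\gamma\cup N(\gamma)$. Suppose that a highest vertex of the walk lies above $P_{p+1}$. If its two neighbours on the walk coincide, shorten the walk. Otherwise replace it by their meet, which is adjacent to both and lies in $\gamma\cup N(\gamma)$. Repeating this moves the walk into $A\cup N(A)$.

We prove the following two statements together, by downward induction on $p$.

- **(a)** If $2p+k\ge n$, then for all $v\in P_p$ and all $t$, the sum of $\lambda^{g(\gamma)}$ over admissible upper clusters at $p$ with $v\in N(\gamma)$ and $t(\gamma)=t$ is at most $2^{-t/(2\log^2n)}$.
- **(b)** If $2p+k>n$ and $S\subseteq P_p$, then at most $(2+2\eta)^{|S|}$ down-sets of $P_{\ge p}$ meet $P_p$ in a subset of $S$.

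Both are trivial for $p>n$, where $P_p$ is empty.

Assume (b) for $p+1$. By Lemma 9, the number of clusters in (a) with $g(\gamma)=g$ is at most
$$\sum_{S\in\mathcal S}(2+2\eta)^{|S|}\le(1+\eta)^g\,2^{\,g-t/\log^2n}.$$
By Lemma 8, only $t\ge n/6$ and $g\le n^{3/2}t$ occur. Multiplying by $\lambda^g$ and summing over $g$ gives at most
$$n^{3/2}t\cdot e^{4t/\sqrt n}\cdot2^{-t/\log^2n}\le2^{-t/(2\log^2n)}.$$
This proves (a) for $p$.

Now let $2p+k>n$, so that all upper clusters at $p$ are admissible. A down-set in (b) is specified by a collection of clusters with disjoint sets $N(\gamma)\subseteq S$, together with an arbitrary subset of the rest of $S$. Since $\lambda\ge1/2$, (a) bounds the number of these down-sets by
$$2^{|S|}\prod_{\gamma:\,N(\gamma)\subseteq S}\big(1+2^{-g(\gamma)}\big)\le2^{|S|}\exp\Big(|S|\sum_{t\ge n/6}2^{-t/(2\log^2n)}\Big)\le(2+2\eta)^{|S|}.$$
This proves (b) for $p$ and completes the induction.

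Finally, a large admissible cluster has $t(\gamma)\ge n^{3/2}$ by Lemma 8, and $|P_p|\le2^n$. By (a), the large admissible upper clusters at a central $p$ contribute at most
$$2^n\sum_{t\ge n^{3/2}}2^{-t/(2\log^2n)}=o(1).$$
The same bound holds for lower clusters by duality. ∎
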